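\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathrm{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf On gradient differences at the narrowest layer of deep neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Kim showed that the largest jumps of the gradient of a random ReLU network belong to its narrowest layer. We give a short and elementary proof of their theorem under the same assumptions. A jump is computed by passing one vector through the network with one layer cut down to a single node. Every other hidden layer multiplies the length of this vector by about the square root of its width, and the theorem follows. The proof needs neither a recursion for moments nor a normal approximation, and it does not depend on where the narrowest layer is.
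\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activation builds a piecewise linear function by composing simple layers. The complexity of this function is often measured by the number of its linear regions. That number can grow exponentially with the depth \citep{montufar}. For random parameters, \citet{haninrolnick} and \citet{ozkan} estimate the expected number of kinks along a line and the expected volume of the boundaries between regions.

Such counts do not tell how sharply the function bends at a boundary. \citet{kim} answered this question for independent, bounded and symmetric parameters. When the widths are distinct powers of $n$, the largest change of the gradient caused by a node of the narrowest layer dominates, as $n\to\infty$, the changes caused by all other layers. The purpose of this paper is to simplify the proof of this result.

The original proof, which is the only one we know, works with sums over paths between pairs of nodes. Its upper bound is a recursion of tail estimates with a different threshold for each layer. Its lower bound has three steps: concentration of empirical second moments, which uses the upper bound to control fourth moments; an induction on these second moments; and the Berry--Esseen theorem. The lower bound is written out for the case where the narrowest layer is the highest one.

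We instead follow the Euclidean length of one vector. All that is needed is that a random row $\bw$ makes $|\bw^T\bu|$ neither much larger nor much smaller than $\|\bu\|$. Both estimates hold uniformly in $\bu$, so nothing about the coordinates of $\bu$ has to be carried from layer to layer. The upper bound becomes one union bound. The three steps of the lower bound are replaced by a binomial count, which makes no use of the upper bound.

The ingredients have precedents. Counting activation patterns, Hoeffding's inequality and the sign symmetry of a node all appear in \citet{kim}, and our upper bound is a condensed form of theirs. Following the length of a vector through the layers at a fixed input is a familiar way to study gradients; see \citet{haninnica} and \citet{bartlett}. \citet{geuchen} use pattern counting and a fixed-input lower bound to estimate the Lipschitz constant of Gaussian networks of constant width. Our small ball estimate is known with better constants \citep{bobkov,rudelson}. We include a short proof based on the truncation argument of Stein's method \citep[Chapter 3]{chen}.

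Section 2 sets up the notation and states the theorem, together with a geometric supplement, and Section 3 concludes. The whole proof of the theorem is in Appendix \ref{app:main}. The only outside result it uses is Hoeffding's inequality.

\section{Variation of Gradients for Random Networks}

We first write a gradient difference as a product of matrices and then state how large this product is.

\subsection{Gradient Differences}

Fix the input dimension $p=n_0$ and the number $L$ of hidden layers. Put $\bh^{(0)}(\bx)=\bx$ and, for $k=1,\ldots,L$ and $j=1,\ldots,n_k$,
\[
z_j^{(k)}(\bx)=b_j^{(k)}+{\bw_j^{(k)}}^T\bh^{(k-1)}(\bx),\qquad
h_j^{(k)}(\bx)=\max\{z_j^{(k)}(\bx),0\}.
\]
The output is $f(\bx)=\beta_0+\beta^T\bh^{(L)}(\bx)$. Let $W_k$ be the matrix with rows ${\bw_j^{(k)}}^T$, and let $W_{L+1}=\beta^T$. We write $\be_i$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm.

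The activation pattern $R(\bx)$ is the list of the indicators $R_j^{(k)}(\bx)=I(z_j^{(k)}(\bx)\ge0)$. Let $\cR=\{R(\bx):\bx\in\mathbb{R}^p\}$, and let $D_k(R)$ be the diagonal matrix with entries $R_j^{(k)}$. On the region $\cA_R=\{\bx:R(\bx)=R\}$ the function $f$ is affine, with gradient
\[
\nabla_R^T=W_{L+1}D_L(R)W_L\cdots D_1(R)W_1 .
\]
The \emph{gradient difference} of the node $(l,j)$ at $R$ is $\nabla^2_{(l,j),R}=\nabla_R-\nabla_{R'}$, where $R'$ is $R$ with the entry $(l,j)$ switched and $\nabla_{R'}$ is given by the same product.

The switch changes $D_l(R)$ by $\pm\be_j\be_j^T$. Hence the $i$th coordinate of $\nabla^2_{(l,j),R}$ is, up to sign, the scalar $\bu_{L+1}$ defined by
\begin{equation}\label{eq:rec}
\bu_0=\be_i,\qquad \bu_k=P_kW_k\bu_{k-1},\qquad
P_k=\begin{cases}
\be_j\be_j^T,&k=l,\\
1,&k=L+1,\\
D_k(R),&\text{otherwise.}
\end{cases}
\end{equation}
Expanding this product gives the sum over paths used by \citet{kim}.

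\subsection{Asymptotic size of gradient differences}

Let all weights and biases be independent with a common distribution $G$ that is symmetric about $0$, is supported in $[-\tau,\tau]$ and has a density bounded by $K$. Let $n_l=n^{\alpha_l}$ with distinct exponents $\alpha_l>0$, and let $l_*$ be the layer with the smallest exponent. Put
\[
N=n_1\cdots n_L,\qquad
\Delta_l=\max_{1\le j\le n_l,\ R\in\cR}\|\nabla^2_{(l,j),R}\|.
\]
Constants may depend on $p$, $L$, $G$ and the exponents, but not on $n$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}[\citealp{kim}]\label{th:main}
For every $\epsilon>0$,
\[
\Pr\Big\{\max_{l\ne l_*}\Delta_l>\epsilon\,\Delta_{l_*}\Big\}\to0\qquad\text{as }n\to\infty .
\]
\end{theorem}

The proof finds the size of every $\Delta_l$. There is a constant $C$ such that, for each $l$ and each positive sequence $\delta_n\to0$, with high probability
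\begin{equation}\label{eq:two}
C^{-1}\delta_n^2\sqrt{N/n_l}\ \le\ \Delta_l\ \le\ C(\log n)^{(L+1)/2}\sqrt{N/n_l}.
\end{equation}

\subsection{Remarks}

The recursion \eqref{eq:rec} explains the theorem. Every hidden layer $k\neq l$ contributes a factor $\sqrt{n_k}$, while layer $l$ keeps only one node. The factor $\sqrt{n_l}$ is therefore missing, and this costs least at the narrowest layer.

As in the proof of \citet{kim}, the maximum in $\Delta_l$ runs over all pairs of a node and a pattern, whether or not the node bounds the region $\cA_R$. One may prefer to count only differences that occur across an actual boundary. Call two regions \emph{adjacent} if their boundaries share a $(p-1)$-dimensional ball, and call a region \emph{active} if $f$ is not identically $\beta_0$ on it. Let $\Delta_l^{\rm adj}$ be the maximum of $\|\nabla^2_{(l,j),R}\|$ over those $j$ and $R$ for which $\cA_R$ and $\cA_{R'}$ are adjacent and active, with $\max\emptyset=0$.

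\begin{theorem}\label{th:adj}
The bounds \eqref{eq:two} and Theorem \ref{th:main} remain true when every $\Delta_l$ is replaced by $\Delta_l^{\rm adj}$.
\end{theorem}

This supplement goes beyond the original argument, whose lower bound is taken at a fixed input. It is proved in Appendix \ref{app:adj} and plays no part in the proof of Theorem \ref{th:main}.

\section{Concluding Remarks}

The dominance of the narrowest layer reduces to two tail bounds for a single weighted sum, a count of activation patterns and a sign symmetry. The count is polynomial in the widths because the input dimension and the depth are fixed. We have not tried to find the best power of $\log n$ in \eqref{eq:two}. The argument relies on the independence of the layers, so it says nothing about trained parameters.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2021)]{bartlett}
P.~L. Bartlett, S.~Bubeck and Y.~Cherapanamjeri.
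Adversarial examples in multi-layer random ReLU networks.
arXiv:2106.12611, 2021.

\bibitem[Bobkov and Chistyakov(2014)]{bobkov}
S.~G. Bobkov and G.~P. Chistyakov.
Bounds on the maximum of the density for sums of independent random variables.
\emph{Journal of Mathematical Sciences}, 199:100--106, 2014.

\bibitem[Chen et~al.(2011)]{chen}
L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao.
\emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Geuchen et~al.(2023)]{geuchen}
P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender.
Upper and lower bounds for the Lipschitz constant of random neural networks.
arXiv:2311.01356, 2023.

\bibitem[Hanin and Nica(2020)]{haninnica}
B.~Hanin and M.~Nica.
Products of many large random matrices and gradients in deep neural networks.
\emph{Communications in Mathematical Physics}, 376:287--322, 2020.

\bibitem[Hanin and Rolnick(2019)]{haninrolnick}
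B.~Hanin and D.~Rolnick.
Complexity of linear regions in deep networks.
arXiv:1901.09021, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kim and Kim(2018)]{kim}
Y.~Kim and D.~Kim.
On variation of gradients of deep neural networks.
arXiv:1812.00308, 2018.

\bibitem[Mont\'ufar et~al.(2014)]{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio.
On the number of linear regions of deep neural networks.
\emph{Advances in Neural Information Processing Systems}, 27, 2014.

\bibitem[\"Ozkan and Hirsch(2026)]{ozkan}
R.~\"Ozkan and C.~Hirsch.
Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas.
arXiv:2609.32695, 2026.

\bibitem[Rudelson and Vershynin(2015)]{rudelson}
M.~Rudelson and R.~Vershynin.
Small ball probabilities for linear images of high-dimensional distributions.
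\emph{International Mathematics Research Notices}, 2015(19):9594--9617, 2015.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Let $s^2$ be the variance of $G$. Let $\cF_k$ be the $\sigma$-field generated by the parameters of the first $k$ layers, with $\cF_0$ trivial. Let $\cR_k$ be the set of activation patterns of these $k$ layers as $\bx$ ranges over $\mathbb{R}^p$. This set is determined by $\cF_k$.

The inequality of \citet{hoeffding} states that a sum of independent variables, with values in intervals of lengths $\ell_i$, exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/\sum_i\ell_i^2)$. The same holds for deviations below the mean. We also need two elementary facts.

\begin{lemma}\label{le:count}
$|\cR_k|\le\prod_{l=1}^k(n_l+1)^p$.
\end{lemma}

\begin{proof}
Let $T(m,p)$ be the largest number of cells into which the indicators $I(g\ge0)$ of $m$ affine functions $g$ divide $\mathbb{R}^p$. Then $T(0,p)=T(m,0)=1$. Cells are convex, so the $m$th function can split a cell only if its zero set is a hyperplane that meets the cell. Thus $T(m,p)\le T(m-1,p)+T(m-1,p-1)$, and $T(m,p)\le(m+1)^p$ by induction. Where the pattern of the first $k-1$ layers is fixed, the functions $z_j^{(k)}$ are affine. Hence $|\cR_k|\le(n_k+1)^p|\cR_{k-1}|$.
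\end{proof}

\begin{lemma}\label{le:row}
Let $\bw$ have independent coordinates with distribution $G$, and put $B=8K\tau/s$. For every fixed vector $\bu$, in any dimension, and all $\lambda,\delta>0$,
\[
\text{\rm(a)}\ \Pr\{|\bw^T\bu|>\lambda\|\bu\|\}\le2e^{-\lambda^2/(2\tau^2)},
\qquad
\text{\rm(b)}\ \Pr\{|\bw^T\bu|<\delta\|\bu\|\}\le B\delta .
\]
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality. For (b), we may assume that $\|\bu\|=1$ and $|u_1|=\max_i|u_i|$. Put $S=\bw^T\bu$, $S_i=S-u_iw_i$ and $d=\tau|u_1|$, so that $|u_iw_i|\le d$. Fix $y\in\mathbb{R}$ and let $\phi(t)=\max\{-4d,\min\{t-y,4d\}\}$. The variable $u_iw_i\{\phi(S)-\phi(S_i)\}$ is nonnegative, and it equals $u_i^2w_i^2$ when $|S_i-y|\le3d$. Since $\E|S|\le s$, and $w_i$ is centered and independent of $S_i$,
\begin{align*}
4ds\ \ge\ \E\{S\phi(S)\}&=\sum_i\E\big[u_iw_i\{\phi(S)-\phi(S_i)\}\big]\\
&\ge\sum_iu_i^2s^2\Pr\{|S_i-y|\le3d\}\ \ge\ s^2\Pr\{|S_1-y|\le d\}.
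\end{align*}
The last step uses $|S_i-S_1|\le2d$. The density of $u_1w_1$ is at most $K/|u_1|$ and vanishes outside $[-d,d]$. So the density of $S=S_1+u_1w_1$ at $y$ is at most $(K/|u_1|)(4d/s)=B/2$, which gives (b).
\end{proof}

\subsubsection{Upper bound}

For $0\le k\le L$, let $\cU_k$ be the set of all vectors $\bu_k$ produced by \eqref{eq:rec} as $i$, $(l,j)$ and $R\in\cR$ vary. The vector $\bu_k$ involves only the first $k$ layers of $R$, which range over $\cR_k$. So $\cU_k$ is determined by $\cF_k$. By Lemma \ref{le:count} there is a constant $\gamma>0$ such that, for $n\ge2$ and $1\le k\le L+1$, there are at most $n^\gamma$ pairs of a row of $W_k$ and a vector in $\cU_{k-1}$.

Put $\lambda=2\tau\sqrt{\gamma\log n}$ and apply Lemma \ref{le:row}(a) to each pair, conditionally on $\cF_{k-1}$. Except with probability at most $2(L+1)n^{-\gamma}$,
\[
|\bw^T\bu|\le\lambda\|\bu\|\quad\text{for all $k$, all rows $\bw^T$ of $W_k$ and all $\bu\in\cU_{k-1}$}.
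\]
On this event $\|\bu_k\|\le\lambda\sqrt{\operatorname{rank}P_k}\,\|\bu_{k-1}\|$ in \eqref{eq:rec}. The rank is $1$ for $k\in\{l,L+1\}$ and at most $n_k$ otherwise. Multiplying gives $\Delta_l\le\sqrt p\,\lambda^{L+1}\sqrt{N/n_l}$.

\subsubsection{Lower bound}\label{sec:lower}

Put $\kappa=1/(3B)$. Let $1\le k\le L$, let an input $\bx$ and a vector $\bu$ be determined by $\cF_{k-1}$, and condition on $\cF_{k-1}$. By Lemma \ref{le:row}(b), a node of layer $k$ with parameters $(b,\bw)$ satisfies $|\bw^T\bu|\ge\kappa\|\bu\|$ with probability at least $2/3$. Replacing $(b,\bw)$ by $(-b,-\bw)$ preserves both the distribution and this inequality. It also reverses the sign of the node's value $z(\bx)$, which is almost surely nonzero.

So each node, independently of the others, has probability at least $1/3$ of satisfying the inequality and being activated at $\bx$. By Hoeffding's inequality, at least $n_k/4$ nodes do both, except with probability at most $e^{-n_k/72}$. Hence
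\begin{equation}\label{eq:step}
\Pr\Big\{\|D_k(R(\bx))W_k\bu\|<\tfrac\kappa2\sqrt{n_k}\,\|\bu\|\Big\}\le e^{-n_k/72}.
\end{equation}

Now run \eqref{eq:rec} with $i=j=1$ and $R=R(\mathbf 0)$, so that $\bu_{k-1}$ is determined by $\cF_{k-1}$. At the two steps $k\in\{l,L+1\}$, Lemma \ref{le:row}(b) gives $\|\bu_k\|\ge\delta_n\|\bu_{k-1}\|$ except with probability at most $B\delta_n$. At the other steps use \eqref{eq:step}. We obtain
\[
\Delta_l\ge|\bu_{L+1}|\ge\delta_n^2(\kappa/2)^{L-1}\sqrt{N/n_l},
\]
except with probability at most $2B\delta_n+\sum_{k=1}^Le^{-n_k/72}$, which tends to $0$.

\subsubsection{Completion of the proof}

Both bounds in \eqref{eq:two} are now proved. Take $\delta_n=1/\log n$. With high probability, $\Delta_{l_*}>0$ and, for all $l\ne l_*$,
\[
\frac{\Delta_l}{\Delta_{l_*}}\le C^2(\log n)^{(L+5)/2}\,n^{-(\alpha_l-\alpha_{l_*})/2}.
\]
The right side tends to $0$, and Theorem \ref{th:main} follows. \qed

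\subsection{Proof of Theorem \ref{th:adj}}\label{app:adj}

Since $\Delta_l^{\rm adj}\le\Delta_l$, only the lower bound in \eqref{eq:two} needs proof. We find a point at which a node of layer $l$ crosses zero steeply, and then repeat Section \ref{sec:lower} at that point. All inputs lie on the segment $\bx=t\be_1$, $0\le t\le1$, and we write $z_j^{(k)}(t)$ and $\bh^{(k)}(t)$ accordingly. Put
\[
H_k(t)=\big(1,\bh^{(k-1)}(t)\big),\qquad M_k=\sqrt{n_1\cdots n_{k-1}},\qquad M_1=1 .
\]
Then $z_j^{(k)}(t)$ is the inner product of $(b_j^{(k)},\bw_j^{(k)})$ with $H_k(t)$.
\medskip

\noindent[Step 1] \emph{Nodes change sign.} We show by induction on $k\le L$ that, for some constant $c_k>0$, with high probability
\begin{equation}\label{eq:cross}
\|H_k(1)\|\le \frac{M_k}{c_k},\qquad
\Pr\big\{z_1^{(k)}(0)<0,\ z_1^{(k)}(1)>c_kM_k\,\big|\,\cF_{k-1}\big\}\ge c_k .
\end{equation}
For $k=1$ this holds with a small $c_1$, because $\Pr\{b<0<b+w\}=1/8$ for independent $b,w\sim G$.

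Assume \eqref{eq:cross} for some $k<L$. Let $A$ be the set of $i$ with $z_i^{(k)}(0)<0$ and $z_i^{(k)}(1)>c_kM_k$. Given $\cF_{k-1}$, the nodes of layer $k$ are independent and identically distributed, and $z_i^{(k)}(1)/\|H_k(1)\|$ has second moment $s^2$ and fourth moment at most $3\tau^4$. By Chebyshev's inequality, with high probability $|A|\ge c_kn_k/2$ and $\|H_{k+1}(1)\|\le aM_{k+1}$ for a constant $a$. Condition on $\cF_k$ and suppose that both hold.

Write $z_1^{(k+1)}(1)=Y+Y'$, where $Y$ is the contribution of the nodes in $A$. These nodes output $0$ at $t=0$, so $Y$ is independent of the pair $(z_1^{(k+1)}(0),Y')$. By symmetry and Chebyshev's inequality, the event
\[
z_1^{(k+1)}(0)<0,\qquad |Y'|\le2saM_{k+1}
\]
has probability at least $1/2-1/4$.

For a fixed integer $r$ and large $n$, split $A$ into $r$ groups of at least $c_kn_k/(4r)$ nodes each. The outputs of a group at $t=1$ form a vector of length at least $c_k^{3/2}M_{k+1}/(2\sqrt r)$. By Lemma \ref{le:row}(b) and symmetry, the group contributes at least $\kappa$ times this amount to $Y$ with probability at least $1/3$. So $Y\ge\frac12\kappa c_k^{3/2}\sqrt r\,M_{k+1}$ with probability at least $3^{-r}$. Choose $r$ with $\frac12\kappa c_k^{3/2}\sqrt r>2sa+1$. Then \eqref{eq:cross} holds for $k+1$ with $c_{k+1}=\min\{1/a,\,3^{-r}/4\}$.
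\medskip

\noindent[Step 2] \emph{Crossings are steep.} Almost surely no two nodes vanish at the same point of the segment. To see this, reveal the nodes one at a time, layer by layer. Each new $z(t)$ is its bias plus a piecewise linear function with finitely many pieces. For all but finitely many values of the bias, it has finitely many zeros, none shared with an earlier node. In particular, $z_j^{(l)}$ is affine near each of its zeros on the segment.

Call a node of layer $l$ \emph{flat} if its slope in $t$ at some zero in $[0,1]$ has absolute value less than $\delta_nM_l$. We bound the probability of this by a first moment estimate of Kac--Rice type \citep[cf.][]{haninrolnick,ozkan}. Given $\cF_{l-1}$, take a partition $0=t_0<\cdots<t_m=1$ such that $H_l$ is affine on each interval. A flat node satisfies $|z(t_i)|<\delta_nM_l(t_{i+1}-t_i)$ for some $i$. Apply Lemma \ref{le:row}(b), sum over $i$ and let the mesh tend to zero. This gives
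\begin{equation}\label{eq:flat}
\Pr\{(l,j)\text{ is flat}\mid\cF_{l-1}\}\le B\delta_n\int_0^1\frac{M_l}{\|H_l(t)\|}\,dt .
\end{equation}

Fix $t$. The proof of \eqref{eq:step}, with $(b,\bw)$ in place of $\bw$ and $H_k(t)$ in place of $\bu$, shows that $\|H_{k+1}(t)\|\ge\frac\kappa2\sqrt{n_k}\,\|H_k(t)\|$ except with probability at most $e^{-n_k/72}$. Also $\|H_k(t)\|\ge1$ always. The integral in \eqref{eq:flat} therefore has expectation at most
\[
(2/\kappa)^{l-1}+M_l\sum_{k<l}e^{-n_k/72}=O(1).
\]
So the right side of \eqref{eq:flat} tends to $0$ in probability.
\medskip

\noindent[Step 3] \emph{A steep crossing gives a large jump.} By Steps 1 and 2, with high probability the first $l-1$ layers are such that each node of layer $l$, independently, has conditional probability at least $c_l/2$ of changing sign without being flat. Hence such a node exists with high probability. Let $(l,j)$ be the first one and let $\bx_*$ be its first zero on the segment. Both are determined by $\cF_l$.

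Run \eqref{eq:rec} with this $j$, with $i=1$ and with $R=R(\bx_*)$. Then $\|\bu_l\|$ is the absolute slope of $z_j^{(l)}$ at $\bx_*$, so $\|\bu_l\|\ge\delta_nM_l$. Use \eqref{eq:step} for $l<k\le L$ and Lemma \ref{le:row}(b) for $k=L+1$. With high probability,
\[
\|\nabla^2_{(l,j),R}\|\ge\delta_n^2(\kappa/2)^{L-l}\sqrt{N/n_l}.
\]

In a small ball of $\mathbb{R}^p$ around $\bx_*$, the function $z_j^{(l)}$ is affine and nonconstant, and no other node vanishes. So $\cA_R$ and $\cA_{R'}$ are adjacent.

It remains to check that they are active. For a fixed node of layer $l$, the probability that it has a first zero at which no other node of layer $L$ is positive is at most $2^{1-n_L}$, by symmetry. Since $n_l2^{1-n_L}\to0$, with high probability $\bh^{(L)}(\bx_*)\ne\mathbf 0$. As $\beta$ is independent of this vector, $f(\bx_*)\ne\beta_0$ almost surely on that event. Both regions are then active, by the continuity of $f$. \qed

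\end{document}
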